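# IDENTIFIABILITY OF CONTINUOUS-TIME RECURRENT NETS FROM SAMPLED OUTPUTS WITH BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

Keywords: recurrent networks, identifiability, observability, sampling, bounded errors.

## 1. Introduction

This paper deals with continuous-time recurrent nets

$$\dot x=\vec\sigma(Ax+Bu),\qquad y=Cx, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $\vec\sigma$ applies a scalar function $\sigma$ to each coordinate. The rows of $B$ are assumed throughout to be nonzero and distinct up to sign.

Albertini and Sontag showed in [3], extending [1], that for suitable $\sigma$ the input/output map from an arbitrary initial state determines an observable net of this kind, up to permutations and sign changes of the neurons. We ask what remains of this when the output is known only *up to a bounded error*, of unknown and possibly enormous size. Can two different observable nets stay at a bounded distance from each other under every input? For linear systems, one magnifies a discrepancy by scaling the input. In (1) a large input only saturates the neurons.

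We prove that they cannot when $\sigma=\tanh$, or more generally when $\sigma$ is an increasing odd function that saturates exponentially. It suffices to use sample-and-hold inputs, of unrestricted amplitude, with any one sampling period. The error may even grow like $o(\log t)$, and this is sharp. Under the same assumptions, exact samples also determine the initial state, so no sampling period destroys observability or identifiability. Each of the two observability conditions of [2] is needed for the result on bounded errors. That result fails for $\sigma=\arctan$, although the theorem of [3] holds there.

The uniqueness results in [1], [3], the realization theory in [4], and the feedforward results in [9] all concern exact equality of behaviors. For feedforward tanh nets, [5] gives stability estimates in which the reconstruction error is bounded by a multiple of the measurement error. For the nets (1), [6] bounds prediction errors on a fixed time interval. In general, sampling can destroy observability and identifiability unless the period is suitably restricted; see [7] and [10]. We know of no earlier uniqueness theorem for (1) that allows errors of arbitrary size.

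Two ideas are borrowed. The use of the tails of $\sigma$ to act on individual neurons comes from the controllability theorem of Sontag and Sussmann [8], where tanh and arctan also behave differently. Lemma 4.1 below is an approximate, sampled version of that theorem with a time bound. The use of invariant coordinate subspaces comes from [2]. The proofs given here are self-contained.

## 2. The activation function σ

We say that $\sigma$ has the *exponential saturation* property (**ES**) if it is odd and of class $C^1$, its derivative is everywhere positive, and
$$\sigma'(s)\sim\kappa e^{-\vartheta s}\qquad(s\to+\infty)$$
for some $\kappa,\vartheta>0$. Such a function is bounded and globally Lipschitz. The main example is tanh. Analyticity is not required.

After rescaling the states and weights by constants, we may and do assume in the proofs that
$$1-\sigma(s)\sim\sigma'(s)\sim\kappa e^{-s}\qquad(s\to+\infty). \tag{2}$$

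**Remark 2.1** Let $\phi(s)=\sum_i\lambda_i\sigma(b_is)$, where the $b_i$ are positive and distinct and $\lambda\ne0$. For large $s$, the term with the least $b_i$ such that $\lambda_i\neq0$ dominates $\phi'$. Hence neither $\phi'$ nor $\phi$ vanishes for large $s$. Being odd, $\phi$ is positive either near $+\infty$ or near $-\infty$.

## 3. Statement of the main results

We write $\Sigma=(A,B,C)$ for the net (1), $M_i$ for the $i$-th row of a matrix $M$, and $|\cdot|$ for the maximum norm. As in [3], $\mathcal S$ is the class of nets with $B_i\ne0$ for all $i$ and $B_i\neq\pm B_j$ for $i\ne j$. Two nets under comparison always have the same $\sigma,m,p$ and receive the same input.

Fix any $\delta>0$. A *step* is a constant input applied for time $\delta$, and a *sampled input* is a concatenation of steps. Its *amplitude* is $\sup_t|u(t)|$.

**Definition 3.1** The nets $\Sigma$ and $\tilde\Sigma$ have *equivalent weights* if $\tilde n=n$ and
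$$\tilde A=TAT^{-1},\qquad \tilde B=TB,\qquad \tilde CT=C$$
for some signed permutation matrix $T$. With initial states $x_0,\tilde x_0$, they are *equivalent* if in addition $\tilde x_0=Tx_0$. A *gain change* of $\Sigma$ is a net $(DA,DB,C)$, where $D$ is diagonal with positive diagonal entries.

Let $\mathcal O_c(A,C)$ be the largest $A$-invariant subspace of $\ker C$ that is spanned by standard basis vectors. We call $\Sigma\in\mathcal S$ *observable* if
$$\mathcal O_c(A,C)=0\qquad\text{and}\qquad\ker A\cap\ker C=0. \tag{3}$$
These conditions are necessary for distinct states to be distinguishable. They are sufficient by [2] for activations with the independence property of that paper, and by Theorem 2 below under **ES**.

**Theorem 1** *Let $\sigma$ satisfy **ES** and let $\delta>0$. Let $\Sigma,\tilde\Sigma\in\mathcal S$, with $\Sigma$ observable and $\tilde n\le n$. If their weights are not equivalent, there is a constant $K$, depending only on $\sigma$, $\delta$ and the weights, with the following property. For all initial states and all $M\ge1$, put $E=M+|x_0|+|\tilde x_0|$. Then some sampled input of amplitude at most $KE$ and duration at most $e^{KE}$ ends with*
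$$|y-\tilde y|\ge M .$$

**Corollary 3.2** *Let $\sigma$ satisfy **ES**, and let $\Sigma,\tilde\Sigma\in\mathcal S$ be observable, with any fixed initial states. Suppose that for each infinite sampled input*
$$y(k\delta)-\tilde y(k\delta)=o(\log k)\qquad(k\to\infty).$$
*Then the weights are equivalent. No uniformity with respect to the input is needed.*

In particular, the sampled outputs determine the weights within this class even after they are rounded to the nearest integer.

**Theorem 2** *Let $\sigma$ satisfy **ES** and let $\delta>0$. Two initialized observable nets in $\mathcal S$ have the same outputs at the times $0,\delta,2\delta,\dots$ for all sampled inputs if and only if they are equivalent.*

The next result shows that, for generic $\Sigma$, gain changes are the only possible cause of slow separation. It also shows that they do cause it on an open set of nets.

**Theorem 3** *Let $\sigma$ satisfy **ES**.*

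*(a) In Theorem 1, suppose also that $A$ has no zero row and that, for some $\zeta\in\mathbb R^m$, the vector $b=B\zeta$ has no zero entry and the numbers $A_i\operatorname{sgn}(b)/b_i$ are distinct. If the weights of $\tilde\Sigma$ are not equivalent to those of any gain change of $\Sigma$, then the duration $e^{KE}$ can be replaced by $KE$.*

*(b) Suppose that $a_{ii}+\sum_{j\ne i}|a_{ij}|<0$ for all $i$, that $\tilde\Sigma$ is a gain change of $\Sigma$, and that $x_0=\tilde x_0=0$. Then there is a $K'$ such that, for every measurable locally bounded input and all $t\geq 0$,*
$$|y(t)-\tilde y(t)|\le K'\min\Big\{\log(2+t),\ \sup_{[0,t]}|u|\Big\}.$$

The extra conditions on $\Sigma$ in (a) hold outside a proper algebraic set. In (b), take $\Sigma\in\mathcal S$ with no zero column in $C$, and take $D=2I$. Both nets are then observable and their weights are inequivalent. So, in every dimension, neither bound in Theorem 1 can be improved except for the value of $K$. Likewise, $o(\log k)$ cannot be replaced by $O(\log k)$ in Corollary 3.2.

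**Remark 3.3** Under **ES**, finitely many experiments give any prescribed accuracy, however large the errors are. Fix $M,\varepsilon>0$ and a compact set of initialized observable $n$-dimensional nets in $\mathcal S$. The pairs whose weights differ by at least $\varepsilon$ after every signed permutation form a compact set. By Theorem 1, each such pair has outputs more than $2M$ apart after some sampled input, and this is an open condition. Finitely many inputs therefore serve for all these pairs. Two nets of the compact set that fit the resulting data to within $M$ have weights within $\varepsilon$ of each other, up to a signed permutation.

**Remark 3.4** Neither condition in (3) can be dropped. The incoming weights of the neurons spanning $\mathcal O_c(A,C)$ have no effect on the output. For the second condition, compare
$$\dot x_1=\tanh(u-y),\qquad \dot x_2=\tanh(2(u-y)),\qquad y=\tfrac12(x_1+x_2)$$
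with $\dot{\tilde x}=\tanh(u-\tilde x)$, $\tilde y=\tilde x$. Both nets are in $\mathcal S$ and have $\mathcal O_c=0$, but the first has $\ker A\cap\ker C\ne0$.

We have $\dot y=f(u-y)$ with $f(s)=\frac12(\tanh s+\tanh2s)$. Since $1-f(s)\sim e^{-2s}$, the odd function $\operatorname{artanh}f(s)-s$ is bounded, say by $M_0$. Thus $\tanh(s-M_0)\le f(s)\le\tanh(s+M_0)$. Whatever the input, $|y-\tilde y|$ cannot increase while it exceeds $M_0$.

**Remark 3.5** The hypothesis **ES** cannot be replaced by the independence property used in [3]. That property asks that $1$ and the functions $\sigma(bs+\beta)$, with $b\neq0$ and the pairs $(b,\beta)$ distinct up to sign, be linearly independent. It holds for $\sigma=\arctan$, since the derivatives of these functions have different poles.

Put $v=u-x_1$ and $z=x_3-\frac12(x_1+x_2)$, and let $\Sigma$ be
$$\dot x_1=\arctan v,\qquad \dot x_2=\arctan\frac v3,\qquad \dot x_3=\arctan\frac{v-z}2,\qquad y=x_3 .$$
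Let $\tilde\Sigma$ consist of the first two equations, with the same initial values and with $\tilde y=\frac12(x_1+x_2)$. Both nets are in $\mathcal S$ and satisfy (3), and $y-\tilde y=z$.

The odd function $f(v)=\frac12(\arctan v+\arctan\frac v3)$ equals $\frac\pi2-\frac2v+O(v^{-3})$ at $+\infty$. So $2\tan f(v)-v$ is bounded, say by $M_0$. As $\dot z=\arctan\frac{v-z}2-f(v)$, no input can increase $|z|$ while it exceeds $M_0$.

## 4. Nets with one input

In this section $m=1$, both nets are in $\mathcal S$, and all inputs are sampled. After signed permutations, the nets take the *normal form*
$$\dot x_i=\sigma\big(b_i(u-q_i(x))\big),\qquad \dot{\tilde x}_j=\sigma\big(\tilde b_j(u-\tilde q_j(\tilde x))\big),$$
with $0<b_1<\dots<b_n$ and $0<\tilde b_1<\dots<\tilde b_{\tilde n}$. We call $b_i$ the *gain* of neuron $i$, and the linear form $q_i=-A_i/b_i$ its *threshold*.

Let $X=(x,\tilde x)$. Choose $\Gamma\ge1$ bounding the operator norms of all thresholds. Coordinates then move with speed at most $1$, and thresholds with speed at most $\Gamma$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for a vector of ones, and $\mathbf 1_S$ for the indicator vector of a set $S$ of neurons.

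The plan is as follows. We steer $\Sigma$ to a state where its different thresholds are far apart. If the outputs remain close, the two states must be related there, approximately, by a linear map $T$. We then show that $T$ is triangular, and finally that it is the identity.

### 4.1. Moving one neuron

**Lemma 4.1** *There is a $K_1$ such that the following holds for all large $\rho$. Let the initial state satisfy $|x|\le\rho$, and let $i\le n$ and $|a|\le\rho$. Then some input of amplitude at most $K_1\rho$ and duration at most $e^{K_1\rho}$ has these effects:*

*(i) $x_i$ changes by $a$, with error at most $1$, and every other $x_k$ stays within $K_1$ of its initial value;*

*(ii) as long as $|\tilde x|\le4\rho$, every $\tilde x_j$ with $\tilde b_j>b_i$ stays within $K_1$ of its initial value.*

*The same holds with the roles of the two nets exchanged.*

*Proof.* Put $R=4\Gamma\rho$ and $\epsilon=1-\sigma$. The *upward pulse* of height $v\ge4R$ is the two-step input $(-v,2v)$, and the *downward pulse* is its negative. Consider a neuron of either net, with gain $\beta$, whose threshold $q(t)$ stays in $[-R,R]$. The upward pulse moves it by
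$$\int_0^\delta\epsilon(\beta(v+q))\,dt-\int_\delta^{2\delta}\epsilon(\beta(2v-q))\,dt .$$
This lies between $\delta\epsilon(\beta(v+R))-\delta\epsilon(\beta(v+3R))$ and $\delta\epsilon(\beta(v-R))$. By (2), for large $\rho$ it therefore lies between $e^{-\beta v-2\beta R}$ and $e^{-\beta v+2\beta R}\le1$. Downward pulses obey the same bounds in the opposite direction.

Let $N\ge4b_n$ be a large constant, independent of $\rho$. A pulse of *level* $k$ has height $NR/b_k$. Give a neuron of gain $\beta$ the weight $\omega(\beta)=\beta^{NR}$. Under a pulse of level $k$, the size of its weighted displacement lies between
$$\big(\beta e^{-\beta/b_k}\big)^{NR}e^{-2\beta R}\qquad\text{and}\qquad\big(\beta e^{-\beta/b_k}\big)^{NR}e^{2\beta R}.$$
The function $\beta\mapsto\beta e^{-\beta/b_k}$ has a strict maximum at $b_k$. Put $\Delta_k=(b_k/e)^{NR}e^{-2b_kR}$, and let $\bar b$ be the largest gain in the two nets. For $N$ large, the weighted displacement is:

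- at least $\Delta_k$ for neuron $k$ of $\Sigma$;
- at most $\Delta_k/(2n)$ for each other neuron of $\Sigma$;
- at most $\Delta_ke^{4\bar bR}$ for every neuron of either net.

Let $x^*$ be the initial state plus $ae_i$. Repeatedly choose the least $k\le i$ with $|x_k-x_k^*|>1$, and apply the pulse of level $k$ that moves $x_k$ towards $x_k^*$. Stop when there is no such $k$.

Put $V_l=\sum_{k\le l}\omega(b_k)|x_k-x_k^*|$. As long as $|x|\le4\rho$, a pulse of level $k$ lowers each $V_l$ with $k\le l\le i$ by at least $\Delta_k/2$. It also leaves the errors in coordinates $1,\dots,k-1$ at most $2$. Hence, between pulses,
$$V_l\le2n\,\omega(b_l)\quad(l<i),\qquad V_i\le\rho\,\omega(b_i),\qquad \sum_{\text{pulses}}\Delta_k\le2\rho\,\omega(b_i).$$
The first two bounds give $|x_l-x_l^*|\le2n$ for $l<i$, and $|x_i-x_i^*|\le\rho$. By the third, a neuron of gain $\beta>b_i$ whose threshold has stayed in $[-R,R]$ has been moved by at most
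$$2\rho\,(b_i/\beta)^{NR}e^{4\bar bR}\le1$$
over all completed pulses, if $N$ is large.

During a pulse no coordinate moves by more than $2\delta$. By induction on the pulses, $|x|\le4\rho$ therefore holds throughout. The third bound also limits the number of pulses to $e^{O(\rho)}$. Both (i) and (ii) follow. ∎

### 4.2. Matching the two nets

For the rest of Section 4, $\Sigma$ is observable and $\tilde n\le n$. A *group* is a maximal set of neurons of $\Sigma$ having the same linear form as threshold. A vector $\xi\in\mathbb R^n$ is *regular* if the thresholds of different groups take different values at $\xi$.

Let $\mathcal T$ be the set of invertible matrices $T$ such that $\tilde CT=C$ and each $q_i$ equals $\tilde q_jT$ for some $j$. This set is finite. Indeed, since $\ker A\cap\ker C=0$, the matrix $T^{-1}$ is determined by $CT^{-1}$ and the forms $q_iT^{-1}$.

Let $r_\nu\to\infty$ and $\rho_\nu/r_\nu\to\infty$. Consider states $X_\nu=(x_\nu,\tilde x_\nu)$ such that $x_\nu/\rho_\nu$ tends to a regular vector $\xi$, and assume:

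**(H)** For each constant $H$, we have $y-\tilde y=o(r_\nu)$ uniformly over the states reached from $X_\nu$ by inputs of amplitude at most $H\rho_\nu$ and duration at most $Hr_\nu$.

Consider all sequences of such states, with any fixed $H$ and indexed by any infinite set of $\nu$, along which every difference of two thresholds, divided by $r_\nu$, has a limit in $[-\infty,\infty]$. Each such sequence partitions the $n+\tilde n$ neurons into linearly ordered *blocks*: two neurons share a block when their limit is zero. Choose a sequence $Y_\nu$ with the greatest possible number of blocks, and keep only its indices $\nu$. Since $\xi$ is regular, the neurons of $\Sigma$ in a block, if there are any, form exactly one group.

Let $W_\nu$ be the set of states reached from $Y_\nu$ with amplitude at most $(\Gamma|\xi|+1)\rho_\nu$ and duration at most $\tau r_\nu$. We fix $\tau\in(0,1)$ so small that, for large $\nu$, thresholds in different blocks differ by at least $2\tau r_\nu$ on $W_\nu$ and keep their order. Thresholds in the same block differ by $o(r_\nu)$, uniformly on $W_\nu$. Otherwise some sequence of states in $W_\nu$ would have more blocks than $Y_\nu$.

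Let $L$ be the space of linear forms $\lambda$ on $\mathbb R^{n+\tilde n}$ such that
$$\sup_{X\in W_\nu}|\lambda(X-Y_\nu)|=o(r_\nu).$$
It contains the components of $Cx-\tilde C\tilde x$, and the differences of thresholds within each block.

Call a step *allowed* if its value is within $r_\nu$ of the current value of a threshold of $\Sigma$. For large $\nu$, allowed steps respect the amplitude bound defining $W_\nu$. Concatenating $\lfloor\tau r_\nu/\delta\rfloor$ of them gives the following criterion.

**(D)** Let $c>0$. If, for all large $\nu$, every state of $W_\nu$ admits an allowed step that increases $\lambda$ by at least $c$, then $\lambda\notin L$.

**Lemma 4.2** *In this situation $\tilde n=n$, and there is a $T\in\mathcal T$ such that:*

*(i) the components of $\tilde x-Tx$ belong to $L$;*

*(ii) if neuron $i$ of $\Sigma$ and neuron $j$ of $\tilde\Sigma$ share a block then $\tilde q_jT=q_i$, and otherwise $T_{ji}=0$;*

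*(iii) $T\mathbf 1=\mathbf 1$;*

*(iv) $\tilde x_\nu/\rho_\nu\to T\xi$ along the retained indices.*

*Proof.* Let $U\subseteq\mathbb R^{n+\tilde n}$ be the common kernel of the forms in $L$. Let $S$ be a block containing a group $G$, with threshold $q_G$. Let $\chi_S$ be the vector equal to $1$ on the blocks below $S$, to $0$ on $S$, and to $-1$ on the blocks above $S$.

The steps $u=q_G(x)\pm\tau r_\nu$ saturate all neurons. They move $X$ by $\delta(\chi_S\pm\mathbf 1_S)+o(1)$, uniformly on $W_\nu$. Applying (D) to $\lambda$ and $-\lambda$, for each $\lambda\in L$, gives
$$\chi_S\in U,\qquad \mathbf 1_S\in U. \tag{4}$$

We next prove:

$(*)$ *If $\lambda\in L$ has zero coefficients on the neurons of $\tilde\Sigma$ in a block $S$, then it has zero coefficients on all of $S$.*

Suppose not. Then $S$ contains a group $G$, and $\phi(s)=\sum_{i\in G}\lambda_i\sigma(b_is)$ is as in Remark 2.1. Choose $s_0$ with $\phi>0$ on $[s_0-\Gamma\delta,s_0+\Gamma\delta]$. The step $u=q_G(x)+s_0$ changes $\lambda$ by
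$$\int_0^\delta\phi\big(u-q_G(x(t))\big)\,dt+\delta\,\lambda(\chi_S)+o(1).$$
By (4) this is bounded below by a positive constant, contrary to (D).

Let $V\subseteq\mathbb R^n$ be spanned by the $e_i$ for which the block of $i$ contains no neuron of $\tilde\Sigma$. By $(*)$, $(v,0)\in U$ for all $v\in V$. So $Cv=0$. Also $q_i(v)=0$ whenever $i$ shares a block with a neuron $j$ of $\tilde\Sigma$, because $q_i(x)-\tilde q_j(\tilde x)$ is in $L$. Thus $AV\subseteq V\subseteq\ker C$, and $V=0$ by the first condition in (3). Every neuron of $\Sigma$ therefore shares a block with a neuron of $\tilde\Sigma$.

Now any $(v,0)\in U$ has $Cv=0$ and $Av=0$, so $v=0$ by the second condition in (3). Hence $U$ projects injectively into $\mathbb R^{\tilde n}$. By $(*)$, no nonzero form in $L$ depends on $x$ alone, so $U$ projects onto $\mathbb R^n$. Thus $n\le\dim U\le\tilde n\le n$, and $U$ is the graph of an invertible matrix $T$.

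This gives (i), the identity $\tilde CT=C$, and the first half of (ii). In particular $T\in\mathcal T$. The second half of (ii) is $(*)$ applied to $\tilde x_j-(Tx)_j$. Since $T$ has no zero row, every block contains a group. Summing the vectors $\mathbf 1_S$ in (4) gives (iii).

Finally, at $Y_\nu$ the vector $v=x-T^{-1}\tilde x$ satisfies $Cv=o(r_\nu)$ and $q_i(v)=o(r_\nu)$ for all $i$. So $v=o(r_\nu)$. As $Y_\nu-X_\nu=O(r_\nu)$, we obtain (iv). ∎

### 4.3. Neurons with a common threshold

The next lemma will rule out mixing of the neurons within a group. Let $g(s)=(\sigma(\beta_1s),\dots,\sigma(\beta_ks))^\top$, where $0<\beta_1<\dots<\beta_k$. Given a $k\times k$ matrix $Q$, a row vector $\ell$ and a constant $\gamma$, consider
$$\dot s=-\ell g(s)-\gamma,\qquad \dot z=g(s)-Qg(s+w),\qquad \dot w=\ell\dot z . \tag{5}$$
Let $h(s_0,w_0)=z(\delta)-z(0)$ for the solution with $s(0)=s_0$ and $w(0)=w_0$. On $[0,\delta]$, both $s-s_0$ and $w-w_0$ are bounded independently of the initial values. So $h(s_0,\cdot)$ extends continuously to $[-\infty,\infty]$, with $g(\pm\infty)=\pm\mathbf 1$.

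**Lemma 4.3** *Let $Q\ne I$ be upper triangular, with $Q\mathbf 1=\mathbf 1$. Then there are a row vector $\mu$, a finite set $F\subset\mathbb R$ and a $c>0$ such that*
$$\max_{s_0\in F}\ \mu h(s_0,w_0)\ge c\qquad\text{for all }w_0\in[-\infty,\infty].$$

*Proof.* By compactness, it suffices to find a $\mu$ such that each $w_0$ admits an $s_0$ with $\mu h>0$. The hypotheses force $k\ge2$ and $Q_k=e_k^\top$. Hence
$$\dot z_k=\sigma(\beta_ks)-\sigma(\beta_k(s+w)),$$
which has the sign of $-w$. For finite $w_0$, we have $\dot z\to0$, and so $w(t)\to w_0$, uniformly on $[0,\delta]$ as $s_0\to\pm\infty$.

Choose a row $\mu^0$ with $\mu^0_1=1$ and $\mu^0(I-Q)\ne0$, and put $\mu=\mu^0-\alpha e_k^\top$. We claim that each $w_0\in[0,\infty]$ has a neighborhood in $[0,\infty]$ on which, for a single $s_0$, we have $\mu h>0$ for all large $\alpha$. This certainly holds if $h_k(s_0,w_0)<0$ for some $s_0$. There are three cases.

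1. *$w_0>0$.* For large $s_0$, $w$ stays positive, so $h_k<0$.

2. *$w_0=0$ and $\ell(I-Q)\ne0$.* By Remark 2.1 we can choose $s_0$ so that $\ell(I-Q)g(s(t))>0$ on $[0,\delta]$. Then $\dot w>0$ whenever $w=0$. So $w>0$ on $(0,\delta]$, and $h_k<0$.

3. *$w_0=0$ and $\ell(I-Q)=0$.* Now $w\equiv0$ solves the equation for $w$. By uniqueness, $h_k\le0$ for every nonnegative initial value of $w$. Choose $s_0$ so that $\mu^0(I-Q)g(s(t))>0$ on $[0,\delta]$. Then $\mu^0h(s_0,0)>0$. So $\mu h\ge\mu^0h>0$ near $0$ in $[0,\infty]$, for all $\alpha\ge0$.

This proves the claim. By compactness one $\alpha$ serves for all of $[0,\infty]$, and we fix it.

Now let $w_0<0$ be finite. Since $\mu_1=1$ and $(\mu Q)_1=Q_{11}$, formula (2) gives, uniformly on $[0,\delta]$,
$$\mu\dot z=\begin{cases}\kappa e^{-\beta_1s}\big(Q_{11}e^{-\beta_1w_0}-1+o(1)\big),& s_0\to+\infty,\\[2pt] \kappa e^{\beta_1s}\big(1-Q_{11}e^{\beta_1w_0}+o(1)\big),& s_0\to-\infty.\end{cases}$$
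The first expression is eventually positive if $Q_{11}\ge1$, and the second if $Q_{11}<1$. Finally, for $w_0=-\infty$ we have $\mu\dot z=\mu(g(s)+\mathbf 1)\sim\kappa e^{\beta_1s}>0$ as $s_0\to-\infty$. ∎

### 4.4. The matching is the identity

**Proposition 4.4** *Let $r_\nu\to\infty$ and $\rho_\nu/r_\nu\to\infty$, and let $X^0_\nu=o(\rho_\nu)$ be initial states. Suppose that, for each $H$, we have $y-\tilde y=o(r_\nu)$ uniformly over inputs of amplitude at most $H\rho_\nu$ and duration at most $e^{H\rho_\nu}$. Then the two normal forms coincide. Moreover, along a subsequence, one can reach states $X_\nu$ with $X_\nu/\rho_\nu\to(\xi,\xi)$ for some regular $\xi$.*

*Proof.* Choose a regular $\xi$ such that the vectors $T'\xi$, $T'\in\mathcal T$, are distinct. Scale it so that $\xi$ and all these vectors have norm at most $1/2$. Using Lemma 4.1 once for each coordinate, we reach states $X_\nu$ with $x_\nu/\rho_\nu\to\xi$. They satisfy (H). Fix the subsequence, the blocks, and the objects $W_\nu$, $L$, $T$ provided by Section 4.2.

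*Step 1: $\tilde b=b$, and $T$ is upper triangular.* Choose $\eta\in(0,1/2)$ so small that every $(\xi',\tilde\xi')$ within distance $\eta$ of $(\xi,T\xi)$ has $\xi'$ regular and $\tilde\xi'\ne T'\xi'$ for all $T'\in\mathcal T\setminus\{T\}$.

From $X_\nu$, apply Lemma 4.1 to neuron $i$ with $a=\rho_\nu$. Stop at the first sampling time at which $|X-X_\nu|\ge\eta\rho_\nu$. Along a subsequence, $(X-X_\nu)/\rho_\nu$ tends to a vector $(\alpha e_i,v)$ of norm $\eta$, with $v_j=0$ whenever $\tilde b_j>b_i$.

The stopped states also satisfy (H). By Lemma 4.2(iv), $T\xi+v=T'(\xi+\alpha e_i)$ for some $T'\in\mathcal T$. The choice of $\eta$ forces $T'=T$. So $v=\alpha Te_i$, and $\alpha\ne0$. This proves the first of the implications
$$T_{ji}\ne0\ \Rightarrow\ \tilde b_j\le b_i,\qquad\qquad (T^{-1})_{ij}\ne0\ \Rightarrow\ b_i\le\tilde b_j .$$
For the second, steer neuron $j$ of $\tilde\Sigma$ instead, with the same stopping rule. The limit is now $(v,\alpha e_j)$, with $v_i=0$ whenever $b_i>\tilde b_j$. The same argument gives $v=\alpha T^{-1}e_j$ and $\alpha\neq0$.

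A nonzero term of $\det T$ yields a permutation $\pi$ with $\tilde b_{\pi(i)}\le b_i$ for all $i$. A nonzero term of $\det T^{-1}$ yields $\sum b_i\le\sum\tilde b_j$. So $\tilde b_{\pi(i)}=b_i$ for all $i$. Both lists are increasing, hence $\tilde b=b$. The first implication now says that $T$ is upper triangular. Its diagonal entries are nonzero, so the two neurons numbered $i$ share a block.

*Step 2: $T=I$.* By Lemma 4.2, $T$ is the direct sum of its restrictions to the groups. Each restriction is upper triangular and fixes $\mathbf 1$. Suppose that the restriction $Q$ to some group $G$ is not the identity.

The neurons of $\tilde\Sigma$ indexed by $G$ have the common threshold $\tilde q=q_GT^{-1}$. Let $\ell$ be the row of its coefficients on $G$, and form $g$ from the gains in $G$. Put
$$z=\tilde x_G-Qx_G,\qquad s=u-\tilde q(\tilde x),\qquad w=\tilde q(\tilde x)-q_G(x)=\tilde q(\tilde x-Tx).$$
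From a state in $W_\nu$, apply the step with $s(0)=s_0$, where $s_0$ is fixed. It is allowed for large $\nu$.

Outside the block $S$ of $G$, the velocities during this step are $\chi_S+o(1)$. By Lemma 4.2(ii) and (iii), the components of $\tilde x-Tx$ outside $G$ then have derivatives $o(1)$. So $(s,z,w)$ satisfies (5) up to terms that are $o(1)$ uniformly on $W_\nu$. The constant $\gamma$ is the value of $\tilde q$ at the $\tilde\Sigma$-part of $\chi_S$.

The right-hand side of (5) is globally Lipschitz. By Gronwall's inequality, the step changes $z$ by $h(s_0,w(0))+o(1)$, uniformly on $W_\nu$. Lemma 4.3 thus provides, at every state of $W_\nu$ with $\nu$ large, an allowed step that increases $\mu z$ by at least $c/2$. But $\mu z\in L$ by Lemma 4.2(i), which contradicts (D).

Hence $T=I$. Therefore $\tilde C=C$ and $\tilde q_i=q_i$ for all $i$, and $\tilde b=b$ gives $\tilde A=A$. The last assertion is Lemma 4.2(iv). ∎

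## 5. Proofs of the main results

**Proof of Theorem 1.** Restrict the input to a line $\mathbb R\zeta$. For $\zeta$ outside finitely many proper subspaces, the nets $(A,B\zeta,C)$ and $(\tilde A,\tilde B\zeta,\tilde C)$ are in $\mathcal S$ and still have inequivalent weights. Indeed, if a signed permutation $T$ satisfies $\tilde A=TAT^{-1}$ and $\tilde CT=C$, then $\tilde B\ne TB$, and we avoid $\ker(\tilde B-TB)$. Condition (3) does not involve $B$. So we may assume that $m=1$ and that the nets are in normal form.

Suppose that no $K$ works. For each integer $\nu$, take initial states and a number $M_\nu$ for which $K=\nu$ fails, and let $E_\nu$ be the corresponding value of $E$. Every sampled input of amplitude at most $\nu E_\nu$ and duration at most $e^{\nu E_\nu}$ then ends with $|y-\tilde y|<E_\nu$. Proposition 4.4 applies with
$$r_\nu=\nu^{1/3}E_\nu,\qquad \rho_\nu=\nu^{2/3}E_\nu . \tag{6}$$
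It shows that the weights coincide, a contradiction. ∎

**Proof of Corollary 3.2.** By symmetry we may assume $\tilde n\le n$. Suppose that the weights are inequivalent. Given a sampled input of duration $t_0$, apply Theorem 1 at the states which it reaches. The input can then be continued to give $|y(t)-\tilde y(t)|\ge M$ at a sampling time $t\le t_0+e^{K(M+c)}$, where $c$ does not depend on $M$. For large $M$ we have $t>t_0$ and $M\ge(\log t)/(2K)$. Repeating this indefinitely produces one input for which the difference is not $o(\log t)$. ∎

**Proof of Theorem 2.** Equivalent nets have equal outputs because $\sigma$ is odd. Conversely, suppose that the sampled outputs agree. By Theorem 1 we may take the weights to be identical, and as above we may take $m=1$ and use the normal form. It remains to show that $x_0=\tilde x_0$.

If not, $d=\tilde x-x$ never vanishes, by uniqueness of solutions. Proposition 4.4, with $r_\nu=\nu$ and $\rho_\nu=\nu^2$, gives reachable states $X_\nu$ with $X_\nu/\rho_\nu\to(\xi,\xi)$ and $\xi$ regular. Let $d_\nu$ be the value of $d$ at $X_\nu$, and put $\theta_\nu=\min\{1,|d_\nu|\}>0$. Then $|d_\nu|\le\theta_\nu\rho_\nu$ for large $\nu$.

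Let $L_0$ be the space of rows $\lambda$ such that $\lambda d=o(\theta_\nu)$ along every sequence of states reached from $X_\nu$ in a bounded number of steps. It contains the rows of $C$. We claim that
$$\lambda\in L_0,\quad\lambda_i\ne0\qquad\Longrightarrow\qquad A_i\in L_0 . \tag{7}$$

Suppose otherwise. Then $w=q_i(d)$ satisfies $|w|\ge c\theta_\nu$, with $c>0$, along a subsequence of such states. Let $G$ be the group of $i$, and put $\phi(s)=\sum_{j\in G}\lambda_j\sigma(b_js)$. Choose $s_0$ so that $\phi'$ has no zero in $[s_0-\Gamma\delta,\infty)$. Apply one more step, with value
$$u=\max\{q_i(x),q_i(\tilde x)\}+s_0 .$$

During this step $|d|=O(|d_\nu|)$, by Gronwall's inequality. For $j\notin G$, the two arguments of $\sigma$ in $\dot d_j$ have the same sign and have size at least $c_1\rho_\nu$, for some $c_1>0$. So (2) gives $\dot d_j=O(|d_\nu|e^{-c_1\rho_\nu})=o(\theta_\nu)$. For $j\in G$ we have $\dot d_j=O(|w|)$. Hence $\dot w=O(|w|)+o(\theta_\nu)$. Throughout the step, $w$ therefore keeps its sign and $|w|\ge c_2\theta_\nu$, for some $c_2>0$.

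With $s=u-q_i(\tilde x)$, we have
$$\lambda\dot d=\phi(s)-\phi(s+w)+o(\theta_\nu).$$
The smaller of $s$ and $s+w$ stays within $\Gamma\delta$ of $s_0$. So $\phi(s)-\phi(s+w)$ has constant sign, and its size is at least a positive constant times $\min\{1,|w|\}$. The step thus changes $\lambda d$ by at least a positive constant times $\theta_\nu$. This contradicts $\lambda\in L_0$ and proves (7).

By (7), the basis vectors annihilated by all of $L_0$ span an $A$-invariant subspace of $\ker C$. By the first condition in (3), there are no such basis vectors. So $L_0$ contains all rows of $A$ as well as those of $C$. By the second condition, it contains every row vector. This gives $d_\nu=o(\theta_\nu)$, which is absurd since $|d_\nu|\geq\theta_\nu>0$. ∎

**Proof of Theorem 3.** (a) The hypothesis on $\zeta$ is an open condition. Since $A$ has no zero row, each signed permutation $T$ admits at most one positive diagonal $D$ with $\tilde A=TDAT^{-1}$. If such a $D$ exists and $\tilde CT=C$, then $\tilde B\ne TDB$. By avoiding finitely many proper subspaces, we can therefore reduce to $m=1$ while keeping all the hypotheses. In normal form, the numbers $q_i(\mathbf 1)$ are distinct. So $\mathbf 1$ is regular and every group is a single neuron.

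If no $K$ works, choose initial states and $E_\nu$ as in the proof of Theorem 1, now with duration bound $\nu E_\nu$. Define $r_\nu,\rho_\nu$ by (6). Apply $u=3\Gamma\rho_\nu$ for $\lceil\rho_\nu/\delta\rceil$ steps. The neurons of $\Sigma$ remain saturated, so the states reached satisfy $x_\nu/\rho_\nu\to\mathbf 1$. They also satisfy (H).

By Lemma 4.2(ii) and (iii), the resulting $T$ is a permutation matrix. After renumbering, $\tilde C=C$ and $\tilde A_i/\tilde b_i=A_i/b_i$ for all $i$. So $\tilde\Sigma$ is a gain change of $\Sigma$, a contradiction.

(b) Choose $\eta>0$ with $a_{ii}+\sum_{j\ne i}|a_{ij}|\le-\eta$ for all $i$. Then
$$v_i=|v|\qquad\Longrightarrow\qquad A_iv\le-\eta|v|, \tag{8}$$
and symmetrically when $v_i=-|v|$. So the norm of the state of either net cannot increase while it exceeds $|Bu|/\eta$. This gives the bound in terms of $\sup|u|$.

For the logarithmic bound, put $d=\tilde x-x$ and consider a coordinate with $d_i=|d|$; the case $d_i=-|d|$ is symmetric. With $s=A_ix+B_iu$,
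$$\dot d_i=\sigma\big(D_{ii}(s+A_id)\big)-\sigma(s).$$
If $s\ge\eta|d|/2$, this is at most $1-\sigma(\eta|d|/2)$. Otherwise (8) gives $s+A_id\le-\eta|d|/2$, and it is at most $1-\sigma(D_{ii}\eta|d|/2)$. By (2), there are $c_1,c_2>0$, independent of the input, such that
$$\frac{d}{dt}|d|\le c_1e^{-c_2|d|}$$
almost everywhere. Integration gives $|d(t)|\le c_2^{-1}\log(1+c_1c_2t)$. ∎
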